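# Penalized least squares and convex hulls of half-spaces: matching risk lower bounds up to a quasi-polynomial sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheang and Barron bounded the risk of penalized least squares over single hidden layer step networks by order $\sqrt{d\log n/n}$, for every distribution of the $d$ inputs. We prove matching lower bounds for large $d$ and sample sizes $d\le n\le d^{\log d/(2\log\log d)}$, with the responses and the $\ell_1$ norm of the outer weights bounded by one. In this range the distribution-free minimax risk has exact order $\sqrt{d/n}$. A penalty of order $\lambda$ per hidden unit, $1\le\lambda\le n$, gives worst-case risk of exact order $\sqrt{(d+\lambda)/n}$. So if also $n\ge d^2$, their estimator attains their bound, logarithm included. The hard inputs come from the Walsh–Hadamard matrix; Gaussian inputs are strictly easier once $n$ is superpolynomial in $d$. For larger $n$ we bound the minimax risk on both sides by Kolmogorov widths, but do not determine its order.

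## 1. Introduction

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, where $X\in\mathbb R^d$ has law $\mu$ and $|Y|\le1$. The target is $f^*(x)=E[Y|X=x]$, and $\|\cdot\|$ is the norm of $L_2(\mu)$. Let $\mathcal H$ be the class of half-space indicators $1\{a\cdot x>b\}$, and let
$$\mathcal F_m=\Big\{\sum_{j=1}^m c_jh_j:\ h_j\in\mathcal H,\ \sum_j|c_j|\le1\Big\}.$$
We call the members of $\bigcup_m\mathcal F_m$ networks. Their closure in $L_2(\mu)$ is a convex set $\mathcal C$. With $f_{\mathcal C}$ the projection of $f^*$ on $\mathcal C$, put
$$\operatorname{risk}(\hat f)=E\|\hat f-f^*\|^2-\|f_{\mathcal C}-f^*\|^2 .$$

Let $\hat f_{\mathcal C}$ minimize $L_n(f)=\frac1n\sum_i(Y_i-f(X_i))^2$ over all networks. Cheang and Barron [6] consider fits $\hat f_m\in\mathcal F_m$ that satisfy
$$A_m^2:=L_n(\hat f_m)-L_n(\hat f_{\mathcal C})\le 4/m, \tag{1}$$
as least squares and relaxed greedy fits do (see also Jones [12] and Barron [5]). They select $\hat m$ by minimizing $L_n(\hat f_m)+\mathrm{pen}_n(m)/n$. For $n\ge d^2$ their penalty has order $md\log n$, and their Theorem 2, with $c=B_0=1$ and $B=2$, gives
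$$\operatorname{risk}(\hat f_{\hat m})\lesssim\sqrt{d\log n/n}. \tag{2}$$
Here $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The bound (2) is uniform in the dimension and in the input law. We ask how far a bound with this uniformity can be improved.

For fixed $d$ the exponent $1/2$ can be raised to $(d+1)/(2d+1)$; see Mendelson [19], and Siegel and Xu [20] for the sharp entropy exponent. This gains only a bounded factor when $\log n\le d$, and the constants in those results depend on $d$. Klusowski and Barron [14] give lower bounds with absolute constants. At unit $\ell_1$ norm, their corollary for step activations yields at most order $\sqrt{\log d/n}$. Specially built classes of VC dimension $d$ are known to have convex hulls about as large as VC theory allows (Alon *et al* [3], da Cunha *et al* [7]). The question is whether half-spaces do.

Let $R(n,d)$ be the minimax risk over all laws of $(X,Y)$. Let $R_\mu(n)\le R(n,d)$ be the minimax risk when $\mu$ is known and $f^*\in\mathcal C$. Our exact results hold in the range
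$$d\ge d_0,\qquad n\ge d,\qquad \log n\,\log\log n\le(\log d)^2, \tag{3}$$
where $d_0$ is a large absolute constant. This includes all $n$ from $d$ to $d^{\log d/(2\log\log d)}$. Under (3) we construct a law $\mu$ on binary inputs for which
$$R_\mu(n)\asymp R(n,d)\asymp\sqrt{d/n}. \tag{4}$$
Thus no estimator improves (2) by more than the order $\sqrt{\log n}$ in this range, even for a known input law and a target inside the hull. We also show that (2) cannot be improved at all for the estimator of [6] when (3) holds and $n\ge d^2$.

Section 2 gives the construction, and section 3 relates risk to widths. The main theorems are in section 4. Section 5 treats Gaussian inputs, discrepancy, and the obstacle to going beyond (3).

## 2. Widths of the Class of Half-Spaces

For a probability measure $\nu$ on a Euclidean space, the Kolmogorov width of the half-spaces is
$$w_N(\nu)=\inf_{\dim V\le N}\ \sup_{h\in\mathcal H}\ \operatorname{dist}_{L_2(\nu)}(h,V)\ \le 1 .$$
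Write $\mathcal N(\epsilon,T)$ for the least number of $L_2$ balls of radius $\epsilon$ that cover $T$. Put $\psi(w)=w\sqrt{\log(e/w)}$, which increases on $[0,1]$.

We use three standard facts. First, for every $\nu$ on $\mathbb R^d$ and $0<\delta\le1$, the class $\mathcal H$ contains a $\delta$-net of log-cardinality $\lesssim d\log(e/\delta)$ (Haussler [11]).

Second, let $Z$ be a linear process on $L_2(\nu)$, with $Z(t)$ centered and subgaussian with variance parameter $\|t\|^2$. Let $T$ be a subset of $\mathcal H-\mathcal H$, or of its image under an orthogonal projection, with $\sup_T\|t\|\le w\le1$. Then Dudley's entropy integral gives
$$E\sup_{t\in T}|Z(t)|\lesssim\sqrt d\,\psi(w). \tag{5}$$
Note that $\mathcal H\subset\mathcal H-\mathcal H$, since $0\in\mathcal H$.

Third, for the isonormal Gaussian process $Z$ and any set $T$, Sudakov's inequality gives
$$\log\mathcal N(\epsilon,T)\lesssim\epsilon^{-2}\big(E\sup_{t\in T}|Z(t)|\big)^2. \tag{6}$$
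The inequalities of Dudley and Sudakov are in [15].

Throughout, put
$$\beta=\min\Big\{1,\ \frac{\log d}{\sqrt{\log n\,\log\log n}}\Big\},$$
so that $\beta=1$ under (3).

**Lemma 1.** Let $d\ge d_0$ and $d\le n\le e^{\sqrt d}$. There are $p\le d/2$ and a law $\nu$, uniform on a subset of $\{0,1\}^p$, such that $w_N(\nu)^2\gtrsim\beta$ for all $N\le n^2$.

*Proof.* Put $L=\log n$ and
$$s=\lfloor\tfrac12\log_2L\rfloor,\qquad t=\lceil 8L/s\rceil,\qquad r=\Big\lfloor\frac{\log d}{2\log L}\Big\rfloor\ge1 .$$
For large $d_0$ we have $t\le L$, $t\asymp L/\log L$ and $\min\{1,r/\sqrt t\}\asymp\beta$. Let $\Omega=(\mathbb F_2^s)^t$, whose size is $Q=2^{st}\ge n^5$. For $x,y$ independent and uniform in $\Omega$, let $J(x,y)$ count the blocks $i\le t$ with $x_i\cdot y_i=1$ in $\mathbb F_2$. Then $H(x,y)=(-1)^{J(x,y)}$ is the Walsh–Hadamard matrix. Its rows are orthogonal, so for all functions $\phi,\chi$ on $\Omega$,
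$$|E\,H(x,y)\phi(x)\chi(y)|\le Q^{-1/2}(E\phi^2)^{1/2}(E\chi^2)^{1/2}. \tag{7}$$

The variable $J$ is binomial with variance at most $t/4$, and it is even with probability $(1+1/Q)/2$. By Chebyshev's inequality, the even integers at distance less than $\sqrt t$ from $EJ$ carry probability at least $1/4$. There are at most $2\sqrt t$ of them. Keeping the most likely ones gives a set $S$ of at most $r$ even integers with
$$\alpha:=P(J\in S)\ge\tfrac18\min\{1,r/\sqrt t\}.$$
Let $F=1\{J\in S\}$ and $q(J)=\prod_{j\in S}(J-j)$. Since $q(J)$ is an integer,
$$F=1\{q(J)>-\tfrac12\}-1\{q(J)>\tfrac12\}.$$

Let $\Xi\subset\Omega$ consist of the elements with at most $r$ nonzero blocks. Its size is
$$p\le(t2^s)^r\le L^{3r/2}\le d^{3/4}\le d/2 .$$
The map $U(x)=(\xi\cdot x)_{\xi\in\Xi}\in\{0,1\}^p$ is injective. Let $\nu$ be the law of $U(x)$. We have $J=\sum_i(1-(-1)^{x_i\cdot y_i})/2$. So for fixed $y$, the function $q(J)$ is a linear combination of the functions $(-1)^{\xi\cdot x}=1-2U_\xi(x)$, $\xi\in\Xi$. Each $F(\cdot,y)$ is therefore a difference of two half-space indicators in $U$.

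Suppose that $w_N(\nu)^2<\alpha/128$ for some $N\le n^2$. Project each $F(\cdot,y)$ on a subspace that witnesses this inequality. The result $\tilde F$ satisfies $E(F-\tilde F)^2\le\alpha/32$. In an orthonormal basis of the subspace, $\tilde F(x,y)=u(x)\cdot v(y)$ with
$$E|u|^2\le N,\qquad |v(y)|^2\le E_xF(x,y)\le1 .$$
In particular $E|v|^4\le\alpha$.

Let $D$ be the event $|u(x)|^2\le2N/\alpha$. Markov's inequality gives $E1_DF\ge\alpha/2$, so
$$E1_D\tilde F^2\ge\big(\sqrt{\alpha/2}-\sqrt{\alpha/32}\big)^2=9\alpha/32 .$$
Where $H=-1$ we have $F=0$, and hence $\tilde F^2=(F-\tilde F)^2$. It follows that
$$E1_D\tilde F^2H\ge 9\alpha/32-2\alpha/32=7\alpha/32 .$$
On the other hand, apply (7) to $1_Du_iu_j$ and $v_iv_j$, sum over $i,j$, and use the Cauchy–Schwarz inequality:
$$E1_D\tilde F^2H\le Q^{-1/2}(E1_D|u|^4)^{1/2}(E|v|^4)^{1/2}\le N\sqrt{2/Q}\le\sqrt{2/n}.$$
Since $\alpha\ge1/(8\sqrt{\log n})$, the last two displays are incompatible for large $d_0$. Thus $w_N(\nu)^2\ge\alpha/128\gtrsim\beta$. ∎

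**Remark.** Matching parity on the likely values of a sum by a low degree polynomial goes back to Aspnes *et al* [4]. Daniely [8] used this to prove computational hardness of learning half-spaces, and Alman and Williams [2] used it to approximate the Walsh–Hadamard matrix in low rank. Diakonikolas and Kane [9] use a related polynomial lifting of Gaussian inputs. Lemma 1 adapts this idea to widths.

The half-spaces of Lemma 1 number only $n^{O(1)}$, too few to force a factor $\sqrt d$ in the risk. The next lemma supplies that factor. It adds $k$ inputs, which let each hidden unit be switched on or off separately on $k$ copies of the input space.

**Lemma 2.** Let $\nu$ be finitely supported in $\mathbb R^p$. Let $\mu$ be the law of $(U,e_I)\in\mathbb R^{p+k}$, where $U\sim\nu$ and $e_I$ is an independent, uniformly chosen coordinate vector of $\mathbb R^k$. Suppose $w_{m-1}(\nu)\ge w>0$. Then there is a linear map $\theta\mapsto f_\theta$ from $\mathbb R^{mk}$ to $L_2(\mu)$ with the following properties.

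(i) For $\theta\in[-1,1]^{mk}$ we have $f_\theta\in\mathcal C$ and $|f_\theta|\le1/2$.

(ii) The Gram matrix $\Gamma$, given by $\|f_\theta\|^2=\theta^T\Gamma\theta$, is invertible, and $(\Gamma^{-1})_{ll}\le4m^2k/w^2$ for every $l$.

Consequently
$$\log\mathcal N\big(w/(12\sqrt m),\,\mathcal C\big)\ge mk. \tag{8}$$

*Proof.* Choose half-space indicators $h_1,\dots,h_m$ whose Gram matrix $G$ in $L_2(\nu)$ has the largest determinant. This determinant is positive because $w_{m-1}(\nu)>0$. By maximality, no half-space indicator is farther than $h_j$ from the span of the other $m-1$ functions. The distance of $h_j$ from that span is therefore at least $w$, which means $(G^{-1})_{jj}\le w^{-2}$. Put
$$f_\theta(u,e_i)=\frac1{2m}\sum_{j=1}^m\theta_{ij}h_j(u).$$
Then $\Gamma=(4m^2k)^{-1}I_k\otimes G$, which proves (ii).

Let $h=1\{a\cdot u>b\}$ and $S\subset\{1,\dots,k\}$. For large $K$, the half-space indicator
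$$1\Big\{a\cdot u-K\sum_{l\notin S}v_l>b\Big\}$$
equals $h(u)1\{i\in S\}$ at each point $(u,v)=(u,e_i)$ of the support of $\mu$. Taking half the difference of the indicators for $S$ and its complement shows that $\frac12\sigma_ih(u)$ is in $\mathcal C$ for each $\sigma\in\{-1,1\}^k$. By convexity this holds for all $\sigma\in[-1,1]^k$. Averaging over $j$ proves (i).

Hadamard's inequality for $\Gamma^{-1}$ shows that the image of the cube has $mk$-dimensional volume
$$2^{mk}\sqrt{\det\Gamma}\ge\big(w/(m\sqrt k)\big)^{mk}.$$
A ball of radius $\epsilon$ covers volume at most $(\epsilon\sqrt{2\pi e/(mk)})^{mk}$. Since $12/\sqrt{2\pi e}>e$, we obtain (8). ∎

## 3. Risk Bounds from Widths

Widths control the risk from both sides. Let $\mu_n$ be the empirical law of the inputs.

**Theorem 1.** (a) In the setting of Lemma 2, for every $n$,
$$R_\mu(n)\ge\frac1{41}\min\Big\{\frac{mk}n,\ \frac{w^2}m\Big\}.$$
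(b) For every law of $(X,Y)$ on $\mathbb R^d\times[-1,1]$ and every integer $N\ge0$,
$$\operatorname{risk}(\hat f_{\mathcal C})\lesssim\frac Nn+\sqrt{\frac dn}\;E\,\psi\big(w_N(\mu_n)\big).$$

*Proof.* (a) Let $Y\in\{-1,1\}$ have conditional mean $f_\theta(X)$. The Fisher information of one observation is
$$E\big[\nabla_\theta f_\theta\,\nabla_\theta f_\theta^T/(1-f_\theta^2)\big]\preceq\tfrac43\Gamma.$$
Give $\theta$ the prior density $\prod_l\cos^2(\pi\theta_l/2)$ on the cube. This density vanishes on the boundary and has information matrix $\pi^2I$.

Projecting an estimator on the range of $\theta\mapsto f_\theta$ cannot increase its loss, so we may assume it has the form $f_{\hat\theta}$. The van Trees inequality [10] bounds the Bayes error matrix below by the inverse of the sum of the expected sample information and the prior information. Thus
$$E(\hat\theta-\theta)(\hat\theta-\theta)^T\succeq\big(\tfrac{4n}3\Gamma+\pi^2I\big)^{-1}.$$
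Multiply by $\Gamma$ and take the trace. Since $(M^{-1})_{ll}\ge1/M_{ll}$ for positive definite $M$, the Bayes risk is at least
$$\operatorname{tr}\big(\tfrac{4n}3I+\pi^2\Gamma^{-1}\big)^{-1}\ge\frac{mk}{4n/3+4\pi^2m^2k/w^2}.$$
The claim follows from $4/3+4\pi^2<41$.

(b) We begin with the offset symmetrization of Liang, Rakhlin and Sridharan [16]. The restrictions of networks to the sample form a closed polytope, and $f_{\mathcal C}$ is an almost everywhere limit of networks. So almost surely $f_{\mathcal C}$ agrees on the sample with a network.

For a network $f$, write $\Delta_f=f-f_{\mathcal C}$ and $g_f=(Y-f(X))^2-(Y-f_{\mathcal C}(X))^2$. Let $P$ and $P_n$ denote population and sample averages. Convexity gives $Pg_f\ge P\Delta_f^2$ for all $f$, and $P_ng_f\le-P_n\Delta_f^2$ for $f=\hat f_{\mathcal C}$. Hence
$$\operatorname{risk}(\hat f_{\mathcal C})\le E\sup_f\big[2(P-P_n)g_f-P\Delta_f^2-P_n\Delta_f^2\big].$$

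Let $\varepsilon_i$ be independent random signs and put $Z(t)=n^{-1/2}\sum_i\varepsilon_it(X_i)$. Replace $P$ by the average over an independent sample, using Jensen's inequality, and symmetrize. The right side is then at most
$$2E\sup_f\Big[\frac2n\sum_i\varepsilon_ig_f(X_i,Y_i)-P_n\Delta_f^2\Big]\le2E\sup_f\Big[\frac8{\sqrt n}Z(\Delta_f)-P_n\Delta_f^2\Big].$$
The last step uses that $z\mapsto(Y_i-z)^2$ is 4-Lipschitz on $[-1,1]$. The contraction inequality for random signs remains valid with an additive term inside the supremum (Meir and Zhang [18]).

Condition on the inputs, and let $\Pi$ be the projection in $L_2(\mu_n)$ on a subspace attaining $w_N(\mu_n)$. Let $(\phi_j)$ be an orthonormal basis of that subspace. Completing the square gives
$$\frac8{\sqrt n}Z(\Pi\Delta_f)-P_n\Delta_f^2\le\frac{16}n\sum_jZ(\phi_j)^2,$$
whose mean is at most $16N/n$. Also $|Z(\Delta_f-\Pi\Delta_f)|\le2\sup_{h\in\mathcal H}|Z(h-\Pi h)|$. Now apply (5). ∎

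**Remark.** Let $W_N(d)$ be the supremum of $w_N(\nu)$ over finitely supported $\nu$ on $\mathbb R^d$. For any $2\le d\le n$, take $m=N=\lceil\sqrt{n/d}\,\rceil$ in Theorem 1. This gives
$$W_N(\lfloor d/2\rfloor)^2\ \lesssim\ \sqrt{n/d}\;R(n,d)\ \lesssim\ \psi(W_N(d))+1/d. \tag{9}$$
So for large $d$, and up to halving the dimension, the rate $\sqrt{d/n}$ can be improved exactly when these widths are small under every input law.

## 4. Application to Step Networks

**Theorem 2.** Let $d\ge d_0$ and $d\le n\le e^{\sqrt d}$. There is a law $\mu$, depending on $n$ and $d$ and uniform on a subset of $\{0,1\}^d$, such that
$$\sqrt{\beta d/n}\ \lesssim\ R_\mu(n)\ \le\ R(n,d)\ \lesssim\ \sqrt{d/n}.$$
In particular (4) holds under (3). Throughout the larger range, the two bounds differ by a factor $\lesssim(\log n)^{1/4}$.

*Proof.* The upper bound is standard, and is Theorem 1(b) with $N=0$.

For the lower bound, take $\nu$ from Lemma 1 and form $\mu$ as in Lemma 2 with $k=d-p\ge d/2$. We have $\beta n\ge d$. This is clear if $\beta=1$; otherwise $n\ge d^2$ and $\beta\ge1/\log n$. So $m=\lceil\sqrt{\beta n/d}\,\rceil$ satisfies $m\asymp\sqrt{\beta n/d}$ and $m\le n$. Theorem 1(a) applies with $w^2\gtrsim\beta$, and both terms of its minimum are $\gtrsim\sqrt{\beta d/n}$.

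The last assertion follows from $\log\log n\le\log d$. ∎

The next theorem shows that the approximation rate $1/m$ behind (1) is attained. It also finds the worst-case risk for penalties of linear order in $m$.

**Theorem 3.** Assume (3), and let $\mu$ be the law of Theorem 2.

(a) For every $1\le m\le n$ there is $f\in\mathcal C$ such that $\|f-g\|^2\gtrsim1/m$ for all $g\in\mathcal F_m$.

(b) Fix $\rho\ge1$. In this part $d_0$ and the implied constants may depend on $\rho$. Let $1\le\lambda\le n$, let $\lambda m\le\mathrm{pen}_n(m)\le\rho\lambda m$ for all $m\ge1$, and let the fits $\hat f_m\in\mathcal F_m$ satisfy (1). Then
$$\sup\ \operatorname{risk}(\hat f_{\hat m})\asymp\sqrt{(d+\lambda)/n}.$$
The supremum may be taken over all laws of $(X,Y)$ with $|Y|\le1$, or only over those with input law $\mu$ and $f^*\in\mathcal C$.

*Proof.* (a) Let $w>0$ be an absolute constant with $w_{n^2}(\nu)\ge w$, as given by Lemma 1. We will choose an absolute constant $\delta\in(0,1)$ and an absolute integer constant $\Lambda$. Put $M=\Lambda m$ and $\epsilon=w/(12\sqrt M)$. For $d_0\ge\Lambda$ we have $M\le n^2$, so (8) gives
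$$\log\mathcal N(\epsilon,\mathcal C)\ge Md/2. \tag{10}$$

Discretizing each hidden unit to accuracy $\epsilon$ would lose a logarithm, so we discretize only to accuracy $\delta$. For $h\in\mathcal H$, let $h'$ be a nearest point of a $\delta$-net in $\mathcal H$. Split each $g\in\mathcal F_m$ as
$$g=\sum_jc_jh_j'+\sum_jc_j(h_j-h_j').$$

To cover the first sums to accuracy $\epsilon/3$, list the choices of $h_1',\dots,h_m'$ and take an $\epsilon/3$-net of the $\ell_1$ ball. The log-cardinality is
$$\lesssim md\log(e/\delta)+m\log(1+6/\epsilon)\lesssim md\log(e/\delta),$$
because $\log(1+6/\epsilon)\le\log(1+72n/w)\le d$.

The second sums lie in the absolutely convex hull of $\{h-h':h\in\mathcal H\}$. Passing to that hull does not change $\sup|Z|$. By (5) and (6), the hull has an $\epsilon/3$-cover of log-cardinality $\lesssim d\psi(\delta)^2/\epsilon^2\lesssim Md\psi(\delta)^2$. Therefore
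$$\log\mathcal N(2\epsilon/3,\mathcal F_m)\lesssim Md\,\big(\psi(\delta)^2+\Lambda^{-1}\log(e/\delta)\big),$$
with an implied constant independent of $\delta$ and $\Lambda$.

Choose $\delta$ and then $\Lambda$ so that the left side is less than $Md/2$. By (10), some $f\in\mathcal C$ is farther than $\epsilon/3$ from every member of $\mathcal F_m$. As $\epsilon^2\asymp1/m$, this proves (a).

(b) Compare the criterion at $\hat m$ with its value at $m_0=\lceil\sqrt{n/\lambda}\,\rceil\le2\sqrt{n/\lambda}$. By (1), for every sample,
$$A_{\hat m}^2+\frac{\lambda\hat m}n\le\frac4{m_0}+\frac{\rho\lambda m_0}n\le6\rho\sqrt{\frac\lambda n}. \tag{11}$$
Since $A_{\hat m}^2\ge0$, the estimator always lies in $\mathcal F_{m_1}$ with $m_1=\lfloor6\rho\sqrt{n/\lambda}\rfloor$. For $d_0\ge36\rho^2$ we have $m_1\le n$.

Take as target the function given by (a) for $m_1$, and let $Y=f^*(X)$. Then $\|\hat f_{\hat m}-f^*\|^2\gtrsim\sqrt{\lambda/n}$ for every sample. Theorem 2 supplies the lower bound $\sqrt{d/n}$ for the supremum. Together these give the stated lower bound.

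For the upper bound, use the notation of Theorem 1(b). Almost surely $L_n(\hat f_{\mathcal C})\le L_n(f_{\mathcal C})$, so
$$\operatorname{risk}(\hat f_{\hat m})\le E\sup_f(P-P_n)g_f+EA_{\hat m}^2 .$$
The first term is $\lesssim\sqrt{d/n}$ by symmetrization, contraction and (5). The second is bounded by (11). ∎

**Remark.** For $n\ge d^2$, the penalty (14) of [6], with $q(m)=6/(\pi^2m^2)$, satisfies the hypothesis with $\lambda\asymp d\log n$ and an absolute $\rho$. Under (3) its worst-case risk is therefore of exact order $\sqrt{d\log n/n}$, and this order is reached with noiseless data. Among the penalties in Theorem 3, the minimax order is attained exactly when $\lambda\lesssim d$.

## 5. Gaussian Inputs, Discrepancy and Larger Samples

We first show that Gaussian inputs cannot replace the construction of section 2.

**Proposition 1.** Let $X$ be standard Gaussian in $\mathbb R^d$, let $|Y|\le1$ and $2\le d\le n$, and put $\tau=\log n/\log d$. Then
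$$\operatorname{risk}(\hat f_{\mathcal C})\lesssim\tau^{-1/4}\sqrt{\log(2\tau)}\,\sqrt{d/n}.$$

*Proof.* Let $\ell\ge0$ be the largest integer with $N:=(d+1)^\ell\le(n/d)^{1/6}$. Then $\ell+1\gtrsim\tau$. The polynomials of degree at most $\ell$ have an orthonormal basis $(\phi_j)$ with at most $N$ members. Gaussian hypercontractivity gives $E\phi_j^4\le9^\ell\le N^2$.

The projection $\Pi h=\sum_jc_j\phi_j$ of a half-space indicator satisfies $\|h-\Pi h\|^2\lesssim(\ell+1)^{-1/2}$ (Klivans *et al* [13]). Moreover $\sum_jc_j^2\le1$ and
$$(h-\Pi h)^2=h-2\sum_jc_jh\phi_j+\sum_{i,j}c_ic_j\phi_i\phi_j .$$
For $\|\phi\|=1$, symmetrize and apply (5) with the measure proportional to $\sum_i\phi(X_i)^2\delta_{X_i}$. This gives $E\sup_h|(P_n-P)h\phi|\lesssim\sqrt{d/n}$, which handles the first two terms. The deviation of the last term is bounded by the Frobenius norm of $((P_n-P)\phi_i\phi_j)_{ij}$, whose mean is at most $N^2/\sqrt n$. Since $\sqrt{d/n}\le N^{-3}$ and $N\ge3^\ell$,
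$$E\,w_N(\mu_n)^2\lesssim(\ell+1)^{-1/2}+N^2\sqrt{d/n}\lesssim\tau^{-1/2}.$$
Also $N/n\le N^{-2}\sqrt{d/n}$. Apply Theorem 1(b), using Jensen's inequality for the concave increasing function $v\mapsto\psi(\sqrt v)$. ∎

The same construction determines the worst-case discrepancy of half-spaces in the range (3). The discrepancy of a finite set is the minimum, over colorings $\chi$ of its points by $\pm1$, of $\max_{h\in\mathcal H}|\sum_x\chi(x)h(x)|$. By (5), a random coloring of at most $n$ points achieves $\lesssim\sqrt{nd}$.

**Proposition 2.** Under (3), some set of at most $n$ points of $\{0,1\}^d$ has discrepancy $\gtrsim\sqrt{nd}$.

*Proof.* Take $\nu$ and $k$ as in Theorem 2. Apply Lemma 2 with $m=\lfloor n/k\rfloor$ and $w\asymp1$. Hadamard's inequality for $G^{-1}$ gives $\det G\ge w^{2m}$. For independent $U_l\sim\nu$, the Cauchy–Binet formula gives $E\det(h_j(U_l))^2=m!\det G$. So there are points $u_1,\dots,u_m$ for which the matrix $D=(h_j(u_l))_{jl}$ has $|\det D|\ge(w\sqrt{m/e})^m$.

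For weights $z$ on the $mk$ points $(u_l,e_i)$, Lemma 2(i) gives
$$\|z\|_*:=\max_{h\in\mathcal H}\Big|\sum_xz_xh(x)\Big|\ \ge\ \max_{\theta\in[-1,1]^{mk}}\sum_xz_xf_\theta(x)=\frac{\|(I_k\otimes D)z\|_1}{2m}.$$
Hence the set $\{\|z\|_*\le\eta\}$ has volume at most
$$\frac{(4m\eta)^{mk}}{(mk)!\,|\det D|^k}\le\Big(\frac{4e^{3/2}\eta}{wk\sqrt m}\Big)^{mk}.$$

Let $\eta$ be the largest discrepancy of a subset of these points. By the theorem of Lovász, Spencer and Vesztergombi [17], each $z\in[0,1]^{mk}$ is within $\|\cdot\|_*$-distance $\eta$ of $\{0,1\}^{mk}$. The integer translates of $\{\|z\|_*\le\eta\}$ thus cover $\mathbb R^{mk}$, so its volume is at least one. Therefore $\eta\gtrsim k\sqrt m\gtrsim\sqrt{nd}$. ∎

We have not determined the order of $R(n,d)$ beyond (3). The last proposition shows that improving on $\sqrt{d/n}$ there would require proving a matrix rigidity bound.

**Proposition 3.** Suppose that the $Q\times Q$ Walsh–Hadamard matrix $H$ agrees in at least three quarters of its entries with a real matrix of rank at most $d/2$. Then $R(n,d)\asymp\sqrt{d/n}$ for $d\le n\le d(Q/64)^2$.

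*Proof.* Write the low rank matrix as $U(x)\cdot a(y)$ with $U(x),a(y)\in\mathbb R^{\lfloor d/2\rfloor}$. Let $\nu$ be the law of $U(x)$ for a uniform row $x$, and put $F(x,y)=1\{U(x)\cdot a(y)>0\}$. Since $E(2F-1)H\ge1/2$ and $EH\ge0$, we have $EFH\ge1/4$.

If $\tilde F$ is obtained by projecting the columns of $F$ on a space of dimension at most $N$, then (7) and the Cauchy–Schwarz inequality give $E\tilde FH\le\sqrt{N/Q}$. Thus $w_N(\nu)\ge1/8$ for $N\le Q/64$. Apply Theorem 1(a) with $m=\lceil\sqrt{n/d}\,\rceil$ and $k=\lceil d/2\rceil$, and Theorem 1(b) with $N=0$. ∎

Suppose one could prove $R(n,d)=o(\sqrt{d/n})$ at $n=\lceil\exp((\log d)^a)\rceil$ for some fixed $a$. It would follow that changing a quarter of the entries of $H$ leaves real rank at least $\exp(c(\log Q)^{1/a})$, for some $c>0$ and all large $Q$. For comparison, rigidity against a constant fraction of changes at a superlogarithmic rank was obtained only recently, at rank of order $(\log Q)^2$ over $\mathbb F_3$ (Alman [1]).
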